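\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\lrc}[1]{\left\{#1\right\}}
\newcommand{\lrs}[1]{\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}

\title{Improved Gap Estimation and the Optimal Price of Corruption\\
for Stochastic and Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze a gap estimate built from importance-weighted losses and use it to
improve the guarantees of two algorithms for stochastic and adversarial bandits.
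Let $H$ be the sum of the inverse gaps and $C$ the amount of corruption. For
Tsallis-INF we remove the logarithm from the corruption term of the best known
bound and obtain regret $O(H\ln t+\sqrt{CH})$ when the best arm is unique. The
result extends to any number of best arms, and we match its corruption term by a
lower bound for every gap vector in $[0,\frac12]^K$. For EXP3++ we reduce the
stochastic regret bound of \citet{SL17} from $(\ln t)^2$ to $\ln t$. Both
algorithms keep their adversarial guarantees.
\end{abstract}

\section{Introduction}

In a $K$-armed bandit game the optimal regret after $t$ rounds has order
$\sqrt{Kt}$ against an adversary \citep{ACFS02,AB09}. For i.i.d.\ losses it has
order $H\ln t$, where $H=\sum_{a:\Delta(a)>0}1/\Delta(a)$ and $\Delta(a)$ is the
suboptimality gap of arm $a$ \citep{LR85}. Starting with \citet{BS12}, many
authors have sought one algorithm that is good in both cases. Such an algorithm
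should also degrade slowly when the i.i.d.\ assumption is only slightly wrong.
The standard model for this lets an adversary corrupt i.i.d.\ losses by a total
amount $C$, which the algorithm does not know \citep{LMP18}.

One line of work adds gap-dependent exploration to exponential weights. The
resulting EXP3++ algorithm \citep{SS14} has adversarial regret
$O(\sqrt{Kt\ln K})$, and the main theorem of \citet{SL17} bounds its stochastic
regret by
\begin{equation}
\label{eq:SL}
O\lr{H(\ln t)^2}+\tilde O\Big(\sum_{a:\Delta(a)>0}\frac{K}{\Delta(a)^3}\Big).
\end{equation}
That theorem does not cover contaminated losses. Its authors proposed better
importance-weighted gap estimation as a route to such guarantees. They also asked
whether $\ln t$ is attainable, and did not expect EXP3++ to attain it.

A second line of work follows the regularized leader and bounds the regret in
terms of itself \citep{WL18}. In this way \citet{ZS21} showed that Tsallis-INF
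has the optimal order in both basic regimes. For a unique best arm they also
bounded its regret under corruption by $O(H\ln t+\sqrt{CH\ln t})$. The best
bound we know of is the refinement by \citet{MS21},
\begin{equation}
\label{eq:MS}
O\lr{H\ln_+\frac{Kt}{H^2}+\sqrt{CH\ln_+\frac{Kt}{CH}}},
\qquad \ln_+x=\max\{1,\ln x\}.
\end{equation}
Several best arms were treated by \citet{Ito21a} and \citet{JLL23}. For equal
gaps and long horizons, \citet{Ito21b} proved a lower bound of order $\sqrt{CH}$.
He conjectured that for consistent algorithms the lower bound can be raised and
the upper bound of \citet{ZS21} is tight.

We show that for corrupted stochastic losses the logarithm under the square root
can be removed altogether. Our tool is a drift analysis of an importance-weighted
gap estimate. The same tool gives EXP3++ logarithmic regret. The strengths and
limits of the results are as follows.
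\begin{itemize}
\item[$+$] With a unique best arm, Tsallis-INF has regret
$O(H\ln_+\frac{Kt}{H^2}+\sqrt{CH})$. For fixed gaps and
$H(\ln t)^2\le C\le t^{0.99}$ this is smaller than \eqref{eq:MS} by a factor of
order $\sqrt{\ln t}$. Our full bound allows any number of best arms.
\item[$+$] The corruption term of the full bound is optimal up to a universal
constant for every gap vector in $[0,\frac12]^K$, every $C\ge K$, and every
$t\ge 2K$.
\item[$+$] A new choice of exploration parameters for EXP3++ improves both terms
of \eqref{eq:SL}, the first one to $O(H\ln t)$, and tolerates corruption.
\item[$-$] The guarantees hold in expectation and the constants are large. For
$C=0$ the order $H\ln t$ is new for EXP3++, but not for Tsallis-INF.
\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:known} give the definitions and the
algorithms. Section~\ref{sec:gap} introduces the gap estimate and
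Section~\ref{sec:main} states the regret bounds. Proofs occupy
Sections~\ref{sec:proofgap}--\ref{sec:proofexp}, and
Section~\ref{sec:discussion} lists open questions.

\section{Problem Setting}
\label{sec:setting}

There are $K\ge2$ arms. In round $s$ the environment selects a loss vector
$\ell_s\in[0,1]^K$, and the algorithm selects an arm $A_s$ and sees only
$\ell_s^{A_s}$. Given the history $\F_{s-1}$ of the earlier rounds, $\ell_s$ and
$A_s$ are independent. We write $\E_s$ for expectation given $\F_{s-1}$ and put
$\mu_s(a)=\E_s[\ell_s^a]$. By \emph{regret} we mean the pseudo-regret on the
losses actually suffered,
\[
R(t)=\max_a\ \E\Big[\sum_{s=1}^t\big(\ell_s^{A_s}-\ell_s^a\big)\Big].
\]

\paragraph{Adversarial regime} No further assumption is made. The adversary is
\emph{oblivious} if it fixes the losses in advance and \emph{adaptive} otherwise.

\paragraph{Stochastic regime} The loss vectors are i.i.d.\ with mean $\mu$, and
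the gaps are $\Delta(a)=\mu(a)-\min_b\mu(b)$.

\paragraph{Corrupted regime} A \emph{gap vector} is a vector $\Delta\in[0,1]^K$
with $\Delta(a^*)=0$ for some arm $a^*$. We call the environment
\emph{$(\Delta,C)$-corrupted} up to round $t$ if
\[
\sum_{s=1}^t\E[c_s]\le C,\qquad\text{where}\quad
c_s=\min_{y\in\mathbb R}\max_a|\mu_s(a)-y-\Delta(a)|.
\]
The stochastic regime has $C=0$. The definition also covers an adaptive adversary
who turns stochastic losses $\bar\ell_s$ with gaps $\Delta$ into losses $\ell_s$
with $\E\sum_s\|\ell_s-\bar\ell_s\|_\infty\le C$. For any two distributions $p,q$
on the arms,
\begin{equation}
\label{eq:corr}
|\ip{p-q}{\mu_s-\Delta}|\le 2c_s.
\end{equation}
We let $U=\{a:\Delta(a)=0\}$ and $V=\{a:\Delta(a)>0\}$, and for $\theta>0$ we put
\[
H=\sum_{a\in V}\frac1{\Delta(a)},\qquad
H_\theta=\sum_{a\ne a^*}\frac1{\Delta(a)+\theta}.
\]

\section{Known Results}
\label{sec:known}

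Both algorithms that we study fit the template in Algorithm~\ref{algo}. It uses a
concave function $h\ge0$ on $[0,1]$ and the potential
\begin{equation}
\label{eq:Phi}
\Phi(L,\gamma)=\min_p\Big\{\ip pL-\gamma\sum_a h(p(a))\Big\},
\end{equation}
where $p$ ranges over the distributions on the arms.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $\tilde L_0=0$
\FOR{$s=1,2,\dots$}
\STATE Let $\rho_s$ attain the minimum in $\Phi(\tilde L_{s-1},\gamma_s)$
\STATE $\forall a$: $\tilde\rho_s(a)=\big(1-\sum_b\varepsilon_s(b)\big)\rho_s(a)+\varepsilon_s(a)$
\STATE Play $A_s\sim\tilde\rho_s$ and receive $\ell_s^{A_s}$
\STATE $\forall a$: $\tilde\ell_s^a=\ell_s^{A_s}\mathbf 1\{A_s=a\}/\tilde\rho_s(a)$ and
$\tilde L_s(a)=\tilde L_{s-1}(a)+\tilde\ell_s^a$
\ENDFOR
\end{algorithmic}
\caption{Template for Tsallis-INF and EXP3++.}
\label{algo}
\end{algorithm}

\emph{Tsallis-INF} \citep{AB09,ZS21} is the case $h(x)=2\sqrt x$,
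$\gamma_s=\sqrt s$, and $\varepsilon_s=0$. \emph{EXP3++} \citep{SS14} is the case
\[
h(x)=x\ln\frac1x,\qquad \frac1{\gamma_s}=\eta_s=\frac12\sqrt{\frac{\ln K}{sK}},
\qquad \varepsilon_s(a)=\min\lrc{\frac1{2K},\,\eta_s,\,\xi_s(a)},
\]
where $\xi_s(a)$ may depend on past observations. Our only change to EXP3++ is the
choice of $\xi_s(a)$, so the next theorem continues to apply.

\begin{theorem}[\citealp{SS14}]
\label{thm:SS}
For any choice of $\xi_s(a)\ge0$ and any oblivious adversary, EXP3++ has
$R(t)\le4\sqrt{Kt\ln K}$ for all $t$.
\end{theorem}

\section{Gap Estimation from Importance-Weighted Losses}
\label{sec:gap}

We estimate the cumulative gap $s\Delta(a)$ by
\[
Z_s(a)=\tilde L_{s-1}(a)-\Phi(\tilde L_{s-1},\gamma_s).
\]
The optimality conditions for \eqref{eq:Phi} give
\begin{equation}
\label{eq:Z}
Z_s(a)=\sqrt{\frac s{\rho_s(a)}}+\sqrt s\sum_b\sqrt{\rho_s(b)}
\quad\text{for Tsallis-INF},\qquad
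Z_s(a)=\frac1{\eta_s}\ln\frac1{\rho_s(a)}\quad\text{for EXP3++}.
\end{equation}
When an arm is sampled at a rate of order $1/(s\Delta(a)^2)$, the fluctuations of
$Z_s(a)$ can be as large as its mean, so we do not try to prove concentration.
We use feedback instead. If the sampling rate is about $s/Z_s(a)^2$, a low
estimate raises the rate and lowers the variance, and the drift then restores the
estimate.

\begin{proposition}
\label{prop:gap}
Fix an arm $a$, a number $\delta>0$, and an integer $\tau\ge1$. Suppose that
$r_s\ge0$ are $\F_{s-1}$-measurable and satisfy
$\mu_s(a)-\ip{\rho_s}{\mu_s}\ge\delta-r_s$.
\begin{enumerate}
\item[(i)] For Tsallis-INF and any $\lambda\ge1$,
\[
\sum_{s=\tau}^t\E\lrs{\frac1{Z_s(a)+s\delta/\lambda}}
\le\frac{\ln\lambda}\delta
+\sum_{s=\tau}^t\lr{\frac4{s\delta}+\frac{\lambda\,\E[r_s]}{s\delta^2}}.
\]
\item[(ii)] For EXP3++ with $\xi_s(a)\ge s/Z_s(a)^2$, if $\delta\le1$ and
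$\tau\ge K\ln K$, then
\[
\sum_{s=\tau}^t\E\lrs{\frac{s\delta}{\big(Z_s(a)+60\sqrt{Ks}/\delta\big)^2}}
\le\sqrt{\frac\tau K}
+\sum_{s=\tau}^t\lr{\frac{128}{s\delta}+\frac{\E[r_s]}{1800K}}.
\]
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:proofgap}. The important feature of (i) is that
the term $4/(s\delta)$, which produces $\ln t$, does not involve $\lambda$. We
can therefore tune $\lambda$ to the corruption without multiplying the logarithm.

Exploration driven by importance-weighted gaps goes back to \citet{SS14}. For
uncorrupted stochastic losses, the gap process of Tsallis-INF has been studied
through Lyapunov functions by \citet{ZHZ26} and in the preprint \citet{Dyn27}.

\section{Improved Regret Guarantees}
\label{sec:main}

Our main bound is the sum of a stochastic term and a corruption term:
\[
\Lambda=\sum_{s=1}^t\min\lrc{\frac Hs,\sqrt{\frac{|V|}s}},\qquad
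\Gamma=\min\lrc{C,\ \inf_{\theta>0}\sqrt{(C+\theta t)H_\theta}}.
\]
For $V\neq\emptyset$, comparison with an integral split at $H^2/|V|$ gives
$\Lambda\le3H\ln_+(|V|t/H^2)\le3H\ln_+t$.

\begin{theorem}
\label{thm:main}
For every $t$, every gap vector $\Delta$, and every $C\ge0$, the regret of
Tsallis-INF in a $(\Delta,C)$-corrupted environment satisfies
\[
R(t)\le100\,\Lambda+500\,\Gamma.
\]
In particular, if the best arm is unique, then
\[
R(t)\le300\,H\ln_+\frac{Kt}{H^2}+500\sqrt{CH}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. The second claim follows from the
first by letting $\theta\to0$. Letting $\theta\to\infty$ gives
$\Gamma\le\sqrt{Kt}$. Since $\Lambda\le2\sqrt{Kt}$, the theorem also contains the
$O(\sqrt{Kt})$ adversarial bound. The next theorem shows that $\Gamma$ cannot be
improved.

\begin{theorem}
\label{thm:lower}
Let $\Delta\in[0,\frac12]^K$ be a gap vector, $C\ge K$, and $t\ge2K$. Consider any
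algorithm, even one that knows $t$, $C$, and the sorted gaps. There are stochastic
losses $\bar\ell_s$, whose gap vector is a permutation of $\Delta$, and an adaptive
corruption with $\sum_{s\le t}\|\ell_s-\bar\ell_s\|_\infty\le C$ almost surely,
such that
\[
R(t)\ge10^{-4}\,\Gamma.
\]
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. If the best arm is unique and
$t\ge C/\min_{a\in V}\Delta(a)$, then $\Gamma=\min\{C,\sqrt{CH}\}$. In general,
the inequality $\theta H_\theta\ge|U|-1$ and the choice $\theta=C/t$ give
\[
\min\lrc{C,\sqrt{(|U|-1)t}}\le\Gamma\le\sqrt{2CH}+\min\lrc{C,\sqrt{2(|U|-1)t}}.
\]
Thus, with several best arms the cost is linear in $C$ up to $\sqrt{(|U|-1)t}$.
Whether such a linear term is needed was asked by \citet{JLL23}. The order
$H\ln t$ of the stochastic term is asymptotically necessary for consistent
algorithms \citep{LR85}.

The proof of \eqref{eq:MS} uses the corruption only through the self-bounding
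inequality $R(t)\ge\sum_s\E[\Delta(A_s)]-2C$. That inequality, imposed on the run
of Tsallis-INF alone, cannot give Theorem~\ref{thm:main}. Indeed, take a unique
best arm and uncorrupted Bernoulli losses with means $\frac12+\Delta(a)/\lambda$,
where $\lambda\ge4$. For large $t$ the regret has order $\lambda H\ln t$, and the
inequality holds with $2C=(\lambda-1)R(t)$. The ratio of $R(t)$ to
$H\ln t+\sqrt{CH}$ then has order $\min\{\lambda,\sqrt{\ln t}\}$, which is
unbounded.

Our last result returns to EXP3++. Its exploration parameters imitate the sampling
rule of Tsallis-INF.

\begin{theorem}
\label{thm:exp}
Let $\xi_s(a)=s/Z_s(a)^2=\dfrac{\ln K}{4K(\ln\rho_s(a))^2}$. In a
$(\Delta,C)$-corrupted environment EXP3++ satisfies
\[
R(t)=O\lr{\sum_{a\in V}\frac{\ln t}{\Delta(a)}
+\sum_{a\in V}\lr{\frac K{\Delta(a)^2}+\frac{\ln K}{\Delta(a)^3}}+C},
\]
where $O$ hides only a universal constant.
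\end{theorem}

The proof is in Section~\ref{sec:proofexp}. For $C=0$ the bound improves both
terms of \eqref{eq:SL}, with the same playing rule and the same learning rate.

\section{Proof of Proposition~\ref{prop:gap}}
\label{sec:proofgap}

We first bound the increments of $Z_s=Z_s(a)$, and then apply one Lyapunov
function for each algorithm. Over a finite horizon the sampling probabilities are
bounded away from zero, so all loss estimates are bounded.

\paragraph{Step 1: The increments of $Z_s$.}
Insert $p=\rho_s$ into $\Phi(\tilde L_s,\gamma_{s+1})$. Since $h\ge0$ and
$\gamma_{s+1}\ge\gamma_s$, we get
$\Phi(\tilde L_s,\gamma_{s+1})\le\Phi(\tilde L_{s-1},\gamma_s)+\ip{\rho_s}{\tilde\ell_s}$.
Hence
\[
Z_{s+1}\ge Z_s+Y_s,\qquad Y_s=\tilde\ell_s^a-\ip{\rho_s}{\tilde\ell_s},\qquad
\E_s[Y_s]\ge\delta-r_s.
\]

\paragraph{Step 2: Tsallis-INF.}
Here $\ip{\rho_s}{\tilde\ell_s}=\ell_s^{A_s}$, so $Y_s\ge-1$. By \eqref{eq:Z} we
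have $Z_s\ge2$ and
\[
\E_s[Y_s^2]\le\rho_s(a)\lr{\frac1{\rho_s(a)}-1}^2+1-\rho_s(a)
\le\frac1{\rho_s(a)}\le\frac{Z_s^2}s.
\]
For $z>0$ define
\[
f_s(z)=\ln\frac{z+s\delta}{z+s\delta/\lambda}.
\]
This function is nonincreasing in $z$ and takes values in $[0,\ln\lambda]$. It
satisfies $f_s''(z)\le z^{-2}$ and $f_{s+1}\le f_s+1/s$. Put
\[
\kappa_s=-f_s'(Z_s)=\frac1{Z_s+s\delta/\lambda}-\frac1{Z_s+s\delta}
\in\lrs{0,\frac\lambda{s\delta}}.
\]
Every point between $Z_s$ and $Z_s+Y_s$ is at least $Z_s/2$. Taylor's formula
therefore gives $f_s(Z_s+Y_s)\le f_s(Z_s)-\kappa_sY_s+2Y_s^2/Z_s^2$, and so
\[
\E_s[f_{s+1}(Z_{s+1})]\le f_s(Z_s)-\delta\kappa_s+\frac{\lambda r_s}{s\delta}+\frac3s.
\]
Take expectations, sum over $\tau\le s\le t$, and divide by $\delta$. Part (i)
follows because $1/(Z_s+s\delta/\lambda)\le\kappa_s+1/(s\delta)$.

\paragraph{Step 3: EXP3++.}
Here $\tilde\rho_s\ge\rho_s/2+\varepsilon_s$, so $Y_s\ge-2$. For $s\ge K\ln K$ we
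have $\eta_s\le1/(2K)$, and thus
\[
\E_s[Y_s^2]\le\frac1{\tilde\rho_s(a)}+\sum_b\frac{\rho_s(b)^2}{\tilde\rho_s(b)}
\le\frac3{\tilde\rho_s(a)}\le3\lr{\frac1{\eta_s}+\frac{Z_s^2}s}.
\]
Let $w_s=Z_s+60\sqrt{Ks}/\delta$ and $v_s=s/w_s^2$. Then
$w_{s+1}\ge w_s+Y_s\ge w_s/2$. From the identity
$\frac1{w+y}=\frac1w-\frac y{w^2}+\frac{y^2}{w^2(w+y)}$ we obtain
\[
\E_s\lrs{\frac{s+1}{w_{s+1}}}
\le\frac2{w_s}+\frac s{w_s}-v_s\E_s[Y_s]+\frac{2s\,\E_s[Y_s^2]}{w_s^3}
\le\frac s{w_s}-v_s(\delta-r_s)+\frac{6v_s}{\eta_sw_s}+\frac8{w_s}.
\]
We have $\eta_sw_s\ge30\sqrt{\ln K}/\delta\ge24/\delta$ and $v_s\le1/(3600K)$. By
the AM--GM inequality, $8/w_s\le\delta v_s/4+64/(s\delta)$. Therefore
\[
\E_s\lrs{\frac{s+1}{w_{s+1}}}
\le\frac s{w_s}-\frac{\delta v_s}2+\frac{64}{s\delta}+\frac{r_s}{3600K}.
\]
Summation and the bound $\tau/w_\tau\le\frac1{60}\sqrt{\tau/K}$ prove part (ii).
\qed

\section{Proof of Theorem~\ref{thm:main}}
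\label{sec:proofmain}

We compare the algorithm with a copy that uses the same loss estimates but is
confined to a nonempty set $B$ of arms. Let $\Phi^B$ be the minimum in
\eqref{eq:Phi} over distributions supported on $B$, and let $\rho_s^B$ attain it
at $(\tilde L_{s-1},\gamma_s)$. Put $D=\Phi^B-\Phi\ge0$.

\begin{lemma}
\label{lem:comp}
In any environment, Tsallis-INF satisfies
\begin{equation}
\label{eq:compT}
\sum_{s=1}^t\E\ip{\rho_s-\rho_s^B}{\mu_s}+\E\big[D(\tilde L_t,\gamma_{t+1})\big]
\le9\sum_{s=1}^t\sum_{a\notin B}\E\sqrt{\frac{\rho_s(a)}s}.
\end{equation}
With $g(x)=x\ln(e/x)$, EXP3++ satisfies
\begin{equation}
\label{eq:compE}
\sum_{s=1}^t\E\ip{\rho_s-\rho_s^B}{\mu_s}
\le2K+\sum_{s=1}^t\sum_{a\notin B}
\E\lrs{\frac{\eta_s\rho_s(a)}{2\tilde\rho_s(a)}+6\sqrt{\frac Ks}\,g(\rho_s(a))}.
\end{equation}
\end{lemma}

For $|B|=1$, bounds of the form \eqref{eq:compT} are due to \citet{ZS21}. The idea
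of treating the set of best arms separately is due to \citet{Ito21a}; see also
\citet{JLL23}. Appendix~\ref{app:comp} proves the version stated here.

The proof of the theorem has five steps. The first handles small $C$ by the usual
self-bounding argument. The others handle large $C$.

\paragraph{Step 1: A bound that is linear in $C$.}
Let $\bar R=\sum_{s\le t}\E\ip{\rho_s}\Delta$. By the Cauchy--Schwarz inequality,
$\sum_{a\in V}\sqrt{\rho_s(a)}\le\min\{\sqrt{H\ip{\rho_s}\Delta},\sqrt{|V|}\}$.
Hence
\[
9\sum_{a\in V}\sqrt{\frac{\rho_s(a)}s}
\le\frac12\ip{\rho_s}\Delta+\frac{81}2\min\lrc{\frac Hs,\sqrt{\frac{|V|}s}}.
\]
Now \eqref{eq:compT} with $B=U$ and \eqref{eq:corr} give
$\bar R-2C\le\bar R/2+\frac{81}2\Lambda$. By \eqref{eq:corr} we also have
$R(t)\le\bar R+2C$. Thus
\begin{equation}
\label{eq:linear}
R(t)\le81\Lambda+6C.
\end{equation}

\paragraph{Step 2: Reduction to a sum over arms.}
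Fix $\theta>0$ and put
\[
G=\sqrt{(C+\theta t)H_\theta},\qquad\lambda=\sqrt{(C+\theta t)/H_\theta},
\]
so that $\lambda H_\theta=(C+\theta t)/\lambda=G$. In view of \eqref{eq:linear} it
remains to prove $R(t)\le100\Lambda+500G$. If $\lambda\le81$, then $C\le81G$ and
\eqref{eq:linear} suffices. We may therefore assume that $\lambda>81$ and
$R(t)>0$.

Take $B=\{a^*\}$ in \eqref{eq:compT}. For every arm $b$ we have
$D(\tilde L_t,\gamma_{t+1})\ge\tilde L_t(a^*)-\tilde L_t(b)$. Since the loss
estimates are unbiased,
\begin{equation}
\label{eq:Q}
R(t)\le9Q,\qquad Q=\sum_{s=1}^t\frac{\E[\sigma_s]}{\sqrt s},\qquad
\sigma_s=\sum_{a\ne a^*}\sqrt{\rho_s(a)}.
\end{equation}
For $a\ne a^*$ let $\delta(a)=\Delta(a)+\theta$, and let
$r_s=\ip{\rho_s}{\mu_s}-\mu_s(a^*)+2c_s+\theta$. By \eqref{eq:corr},
\begin{equation}
\label{eq:r}
r_s\ge\sum_{a\ne a^*}\rho_s(a)\delta(a),\qquad
\mu_s(a)-\ip{\rho_s}{\mu_s}\ge\delta(a)-r_s,\qquad
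\sum_{s=1}^t\E[r_s]\le R(t)+2\lambda G.
\end{equation}
Label the arms other than $a^*$ by $1,\dots,K-1$ so that
$\delta(1)\le\dots\le\delta(K-1)$. Define
\[
\tau(a)=8\lambda^2\sum_{b=a}^{K-1}\delta(b)^{-2},\qquad M_s=\{a:\tau(a)\le s\}.
\]
The set $M_s$ is a final segment of $\{1,\dots,K-1\}$, so
\begin{equation}
\label{eq:M}
\sum_{a\in M_s}\delta(a)^{-2}\le\frac s{8\lambda^2}.
\end{equation}
We split $Q=Q_1+Q_2$, where $Q_1$ collects the pairs $(s,a)$ with $s<\tau(a)$ and
$Q_2$ those with $a\in M_s$.

\paragraph{Step 3: Control of $Q_1$.}
Let $k_s$ be the number of arms with $\tau(a)>s$. These are the arms
$1,\dots,k_s$. Their contribution to $\sigma_s$ is at most
$\sqrt{k_s}=\sum_{a:\tau(a)>s}(\sqrt a-\sqrt{a-1})$. We exchange the sums and apply
Lemma~\ref{lem:stechkin} from Appendix~\ref{app:sum} to the sequence $1/\delta(a)$:
\begin{equation}
\label{eq:Q1}
Q_1\le2\sum_{a=1}^{K-1}\big(\sqrt a-\sqrt{a-1}\big)\sqrt{\tau(a)}
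\le2\sqrt8\,\lambda H_\theta\le6G.
\end{equation}

\paragraph{Step 4: Control of $Q_2$.}
Fix $s$ and $a\in M_s$. Write $x=\sqrt{s/\rho_s(a)}$, $S=\sum_b\sqrt{\rho_s(b)}$,
and $\beta=s\delta(a)/\lambda$. By \eqref{eq:Z} we have $Z_s(a)=x+\sqrt s\,S$, so
\[
\sqrt{\frac{\rho_s(a)}s}-\frac1{Z_s(a)+\beta}
=\frac{\sqrt s\,S+\beta}{x(Z_s(a)+\beta)}
\le\frac{\sqrt s\,S}{x\beta}+\frac\beta{x^2}
=\frac{\lambda S\sqrt{\rho_s(a)}}{s\delta(a)}+\frac{\rho_s(a)\delta(a)}\lambda.
\]
Sum this over $a\in M_s$. By \eqref{eq:r} the last terms add up to at most
$r_s/\lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:M}, the preceding
terms add up to at most $S\sqrt{1-\rho_s(a^*)}/\sqrt{8s}$. Since
$S=\sigma_s+\sqrt{\rho_s(a^*)}$ and $\sqrt{1-\rho_s(a^*)}\le\sigma_s$,
\[
S\sqrt{1-\rho_s(a^*)}\le\sigma_s\lr{\sqrt{1-\rho_s(a^*)}+\sqrt{\rho_s(a^*)}}
\le\sqrt2\,\sigma_s.
\]
Consequently,
\begin{equation}
\label{eq:Q2}
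Q_2\le\frac Q2+\frac1\lambda\sum_{s=1}^t\E[r_s]
+\sum_{s=1}^t\sum_{a\in M_s}\E\lrs{\frac1{Z_s(a)+s\delta(a)/\lambda}}.
\end{equation}
By \eqref{eq:r}, Proposition~\ref{prop:gap}(i) applies to each arm $a\ne a^*$ with
$\delta=\delta(a)$ and $\tau=\lceil\tau(a)\rceil$. Together with \eqref{eq:M}, it
bounds the double sum in \eqref{eq:Q2} by
\[
H_\theta\ln\lambda+\sum_{s=1}^t\sum_{a\in M_s}\frac4{s\delta(a)}
+\frac1{8\lambda}\sum_{s=1}^t\E[r_s].
\]
The first term is at most $G$. For the second term, the definition of $H$, the
Cauchy--Schwarz inequality, and \eqref{eq:M} give
\[
\sum_{a\in M_s\cap V}\frac1{s\delta(a)}\le\min\lrc{\frac Hs,\sqrt{\frac{|V|}s}},
\qquad
\sum_{a\in M_s\cap U}\frac1{s\delta(a)}\le\sqrt{\frac{|U|-1}s}
\le\sqrt{\frac{\theta H_\theta}s}.
\]
So the second term is at most $4\Lambda+8\sqrt{\theta tH_\theta}\le4\Lambda+8G$.

\paragraph{Step 5: Combining the bounds.}
From \eqref{eq:r}, \eqref{eq:Q1}, and Step~4,
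\[
\frac Q2\le4\Lambda+15G+\frac9{8\lambda}\big(R(t)+2\lambda G\big).
\]
By \eqref{eq:Q} this gives $R(t)\le72\Lambda+311G+\frac{81}{4\lambda}R(t)$. Since
$\lambda>81$, we conclude that $R(t)\le96\Lambda+415G$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}

As in \citet{Ito21b}, the adversary spends its budget on shrinking the gaps early
in the game. To collect regret from all scales of gaps in a single game, we select
the best arm by a random knockout tournament and devote one phase to each stage.
An arm's advantage is withdrawn after many plays, a device also used by
\citet{AC16}.

\paragraph{Step 1: The environment.}
Sort the gaps as $0=d_1\le\dots\le d_K$ and let $J=\lfloor\log_2K\rfloor$. Each arm
$a>2^J$ receives the gap $d_a$. The first $2^J$ arms enter a fixed knockout bracket
with stages $j=J,J-1,\dots,1$. Stage $j$ has $k_j=2^{j-1}$ matches, and an
independent fair coin decides whether the first or the second participant of a
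match wins. The loser of the $i$th match of stage $j$ receives the gap $d_{k_j+i}$,
and the champion receives the gap $0$. Denote the resulting gaps by $\Delta(a)$.
Every participant of stage $j$ has a gap of at most $d_{2^j}$.

Let $\zeta_s^a$ be i.i.d.\ with density $f(x)=4\sin^2(2\pi x)$ on $[0,\frac12]$.
The stochastic losses are $\bar\ell_s^a=\Delta(a)+\zeta_s^a$. The corrupted losses
are $\ell_s^a=x_s(a)+\zeta_s^a$, with shifts $x_s(a)$ defined as follows.

The game begins with phases $j=J,\dots,1$. Phase $j$ has $T_j=k_jN_j$ rounds and
uses $\epsilon_j=\kappa/\sqrt{N_j}$. The integers $N_j\ge1$ and the number
$0<\kappa\le1/(256\pi)$ are fixed in Step~3. A match of stage $j$ is \emph{open} as
long as its two arms together have been played fewer than $8N_j$ times in phase
$j$. During that phase,
\[
x_s(a)=\begin{cases}
0&\text{if $a$ is the winner of an open match of stage $j$},\\
\epsilon_j&\text{if $a$ is any other participant of stage $j$},\\
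\max\{\Delta(a),\epsilon_j\}&\text{otherwise}.
\end{cases}
\]
After the last phase $x_s=\Delta$. All losses lie in $[0,1]$, and
\begin{equation}
\label{eq:budget}
\sum_s\|\ell_s-\bar\ell_s\|_\infty\le\sum_jT_j(d_{2^j}+\epsilon_j).
\end{equation}

\paragraph{Step 2: The regret in one phase.}
Consider first the champion. At most $T_j/(8N_j)=k_j/8$ matches close in phase
$j$. The coins of the later stages are independent of the play up to the end of
this phase, and they make the champion's match in stage $j$ uniformly distributed.
So the champion's expected total shift in the phase is at most $\epsilon_jT_j/8$.

Now consider the algorithm, and fix a match of stage $j$. The losses observed from
its two arms while it is open can be read from two lists of $8N_j$ independent
samples. Up to the end of phase $j$, the coin of the match affects the
observations only through these lists. Reversing the coin translates each of the
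$16N_j$ samples by $\pm\epsilon_j$. For one sample, the Hellinger distance is
\[
\big\|\sqrt{f(\cdot-\epsilon_j)}-\sqrt f\big\|_2
\le\epsilon_j\big\|(\sqrt f)'\big\|_2=2\pi\epsilon_j.
\]
This distance dominates total variation, and its square is subadditive over
products. Hence the laws of the actions up to the end of phase $j$, given either
value of the coin, are within total variation distance
$2\pi\epsilon_j\sqrt{16N_j}=8\pi\kappa\le1/32$.

For $n\le8N_j$, let $p_n$ be the probability that the match is played at least $n$
times in the phase. By the last bound, the probabilities that its $n$th play goes
to the winner and to the loser differ by at most $1/32$. Their sum is $p_n$, so
the former is at most $p_n/2+1/64$. We sum over $n$ and over the matches. The
expected number of plays of winners of open matches is at most
$T_j/2+8N_jk_j/64=5T_j/8$. Every other play has a shift of at least $\epsilon_j$.

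The expected regret relative to the champion in phase $j$ is therefore at least
$(\frac38-\frac18)\epsilon_jT_j$. Rounds after the last phase contribute a
nonnegative amount. Averaging over the coins shows that for some outcome of the
tournament
\begin{equation}
\label{eq:lower}
R(t)\ge\frac14\sum_j\epsilon_jT_j=\frac{\kappa G}4,\qquad
\text{where } G=\sum_j\sqrt{k_jT_j}.
\end{equation}

\paragraph{Step 3: The lengths of the phases.}
Let $y_1,\dots,y_J\ge0$ maximize $\sum_j\sqrt{k_jy_j}$ subject to $\sum_jy_j\le t$
and $\sum_jy_jd_{2^j}\le C$. This concave program is strictly feasible. Lagrange
duality, with multipliers $\alpha\theta$ and $\alpha$, gives
\begin{align*}
\sum_j\sqrt{k_jy_j}
&=\inf_{\alpha,\theta>0}\Big\{\alpha(C+\theta t)+\sum_j\frac{k_j}{4\alpha(d_{2^j}+\theta)}\Big\}\\
&=\inf_{\theta>0}\sqrt{(C+\theta t)\sum_j\frac{k_j}{d_{2^j}+\theta}}
\ \ge\ \inf_{\theta>0}\sqrt{\frac{(C+\theta t)H_\theta}2}.
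\end{align*}
The inequality holds because at most $2k_j$ ranks lie in $[2^j,2^{j+1})$, and each
has a gap of at least $d_{2^j}$.

Take $N_j=\lfloor y_j/(4k_j)\rfloor+1$ and $\kappa=\min\{1/(256\pi),C/(4G)\}$. Then
$y_j/4\le T_j\le y_j/4+k_j$. Since $\sum_jk_j<K$, the phases last at most
$t/4+K\le t$ rounds. By \eqref{eq:budget} the corruption is at most
$C/4+K/2+\kappa G\le C$. Finally, $G\ge\frac12\sum_j\sqrt{k_jy_j}$, so
\eqref{eq:lower} yields
\[
R(t)\ge\min\lrc{\frac C{16},\frac G{1024\pi}}
\ge\frac\Gamma{2048\sqrt2\,\pi}\ge10^{-4}\,\Gamma.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exp}}
\label{sec:proofexp}

If $V=\emptyset$, then $R(t)\le2C$ by \eqref{eq:corr}. Otherwise define
\[
\bar R=\sum_{s=1}^t\E\ip{\rho_s}\Delta,\qquad
X_s(a)=\frac{\eta_s\rho_s(a)}{2\tilde\rho_s(a)},\qquad
\Sigma=\sum_{a\in V}\sum_{s=1}^t\E\big[X_s(a)+\Delta(a)\varepsilon_s(a)\big].
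\]
By \eqref{eq:corr}, $R(t)\le\bar R+\Sigma+2C$. We bound $\bar R$ in terms of
$\Sigma$, and then $\Sigma$ in terms of a small multiple of $\bar R$.

\paragraph{Control of $\bar R$.}
For $y,d>0$ we have $\max_x\{yg(x)-dx\}=ye^{-d/y}$. We use this with
$y=6\sqrt{K/s}$ and $d=\Delta(a)/2$. The resulting bound is decreasing in $s$, and
its integral over $s\in(0,\infty)$ is $144K/\Delta(a)$. Thus \eqref{eq:compE} with
$B=U$ and \eqref{eq:corr} give $\bar R-2C\le2K+\Sigma+\bar R/2+144KH$. That is,
\begin{equation}
\label{eq:Rbar}
\bar R\le4C+4K+288KH+2\Sigma.
\end{equation}

\paragraph{Control of the early terms of $\Sigma$.}
Fix $a\in V$, write $\delta=\Delta(a)$, and drop $a$ from the notation. Let $\tau$
be the first round in which
\[
\eta_\tau\le\bar\eta:=\frac1{3600}\min\lrc{\frac{\delta^3}K,\frac{\delta^2(\ln K)^2}{K^2}}.
\]
Since $\bar\eta\le1/(2K)$, we have $\tau\ge K\ln K>1$. Both $X_s$ and
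$\varepsilon_s$ are at most $\eta_s$, so
\[
\sum_{s<\tau}(X_s+\delta\varepsilon_s)\le\frac{\ln K}{K\eta_{\tau-1}}
\le\frac{\ln K}{K\bar\eta}=O\lr{\frac K{\delta^2}+\frac{\ln K}{\delta^3}}.
\]
The quantity $\sqrt{\tau/K}\le\sqrt{2(\tau-1)/K}\le\sqrt{\ln K}/(K\bar\eta)$ obeys
a bound of the same order.

\paragraph{Control of the late terms of $\Sigma$.}
Let $s\ge\tau$, so that $\varepsilon_s=\min\{\eta_s,\xi_s\}$. Put
$v_s=s/(Z_s+60\sqrt{Ks}/\delta)^2$. Then
\[
4\delta v_s\ge\min\lrc{\delta\xi_s,\frac{\delta^3}{3600K}}
\ge\min\{\delta\xi_s,\eta_s\}\ge\delta\varepsilon_s.
\]
We claim that $X_s\le\delta\xi_s$. With $u=\ln(1/\rho_s)$, the inequality
$u^2e^{-u/2}\le2.5$ gives
\[
\frac{\sqrt{\eta_s\rho_s}}{\xi_s}=\frac{4K\sqrt{\eta_s}}{\ln K}\,u^2e^{-u/2}
\le\frac{10K\sqrt{\bar\eta}}{\ln K}\le\delta.
\]
If $\varepsilon_s=\eta_s$, then
$X_s\le\min\{\eta_s,\rho_s\}\le\sqrt{\eta_s\rho_s}\le\delta\xi_s$. If
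$\varepsilon_s=\xi_s$, then $X_s\le\eta_s\rho_s/\xi_s\le\delta^2\xi_s$. This proves
the claim. Since also $X_s\le\eta_s$, we obtain
$X_s+\delta\varepsilon_s\le8\delta v_s$.

By \eqref{eq:corr}, Proposition~\ref{prop:gap}(ii) applies with
$r_s=\ip{\rho_s}\Delta+2c_s$. Summing the early and late terms over $a\in V$, we
get
\[
\Sigma\le O\lr{H\ln t+\sum_{a\in V}\lr{\frac K{\Delta(a)^2}+\frac{\ln K}{\Delta(a)^3}}}
+\frac{\bar R+2C}{225}.
\]
Substitution into \eqref{eq:Rbar} bounds $\bar R$ by the expression in the theorem.
The same bound then follows for $\Sigma$ and for $R(t)$. \qed

\section{Discussion}
\label{sec:discussion}

A drift analysis of importance-weighted gap estimates separates the cost of
learning from the cost of corruption. For Tsallis-INF the two costs add up, and
the second has the optimal order for each gap vector covered by
Theorem~\ref{thm:lower}. For EXP3++ the same approach gives logarithmic stochastic
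regret without a change to the playing rule.

Several questions remain. The adversary in Theorem~\ref{thm:lower} reacts to past
plays. We do not know whether an oblivious adversary can force regret of order
$\Gamma$ when the gaps are spread over many scales. The constants in
Theorems~\ref{thm:main} and~\ref{thm:lower} are also far apart. Finally, terms of
the form $\sqrt{C\ln t}$ appear in self-bounding analyses of semi-bandits, linear
bandits, and Markov decision processes. An analogue of Proposition~\ref{prop:gap}
might remove the logarithm there as well.

\appendix

\section{Proof of Lemma~\ref{lem:comp}}
\label{app:comp}

We follow $D$ through the two updates of each round: first $L$ moves from
$\tilde L_{s-1}$ to $\tilde L_s$, and then $\gamma$ moves from $\gamma_s$ to
$\gamma_{s+1}$.

\paragraph{Derivatives of $D$.}
Let $p$ and $p^B$ be the minimizers in $\Phi(L,\gamma)$ and $\Phi^B(L,\gamma)$. By
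the envelope theorem,
\[
\nabla_LD=p^B-p,\qquad\partial_\gamma D=\sum_bh(p(b))-\sum_{b\in B}h(p^B(b)).
\]
Since $h'(0+)=\infty$, the vector $p$ is positive and
$L(b)-\gamma h'(p(b))=\nu$ for all $b$ and some multiplier $\nu$. This equation
makes $p(b)$ an increasing function of $\nu$. On $B$, the vector $p^B$ solves the
same equation with its own multiplier and has total mass one. Hence
$p^B(b)\ge p(b)$ for $b\in B$.

Put $w(b)=-1/(\gamma h''(p(b)))$. This equals $2p(b)^{3/2}/\gamma$ for Tsallis-INF
and $p(b)/\gamma$ for EXP3++. Let $W=\sum_bw(b)$ and $W_B=\sum_{b\in B}w(b)$.
Implicit differentiation gives
\begin{equation}
\label{eq:dp}
\frac{\partial p(a)}{\partial L(a)}=-w(a)\lr{1-\frac{w(a)}W},\qquad
\frac{\partial p(b)}{\partial L(a)}=\frac{w(a)w(b)}W\quad(b\ne a).
\end{equation}
The same formulas hold for $p^B$ on $B$, with weights that are at least as large.
The function $xy/(x+y)$ is nondecreasing in each argument. So for $a\in B$ we have
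$-\partial p^B(a)/\partial L(a)\ge w(a)(1-w(a)/W_B)$. Consequently,
\begin{equation}
\label{eq:d2D}
\frac{\partial^2D}{\partial L(a)^2}\le w(a)\quad(a\notin B),\qquad
\frac{\partial^2D}{\partial L(a)^2}\le\frac{w(a)}{W_B}\cdot\frac{w(a)(W-W_B)}W
\quad(a\in B).
\end{equation}

If $A_s=a$, the loss update stays on the segment
$\tilde L_{s-1}+xe_a$, $0\le x\le1/\tilde\rho_s(a)$, where $e_a$ is the $a$th unit
vector. Let $m_s(a)\ge0$ bound $\partial^2D/\partial L(a)^2$ on this segment at
$\gamma=\gamma_s$. By Taylor's formula,
\begin{equation}
\label{eq:taylor}
\E_s\big[D(\tilde L_s,\gamma_s)\big]
\le D(\tilde L_{s-1},\gamma_s)-\ip{\rho_s-\rho_s^B}{\mu_s}
+\sum_a\frac{m_s(a)}{2\tilde\rho_s(a)}.
\end{equation}
Along the segment, $p(a)$ decreases and the other coordinates increase. Thus for
$a\in B$ the ratio $w(a)/W_B$ is at most its initial value, which we call $q(a)$.
Note that $\sum_{a\in B}q(a)=1$.

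\paragraph{Tsallis-INF.}
We first note that $\rho_s(a)\le s/K$. Indeed, for $s\le K$ at least $K-s+1$ arms
have $\tilde L_{s-1}(b)=0$, so $\rho_s(a)\le1/(K-s+1)\le s/K$. For $b\ne a$,
equation \eqref{eq:dp} and $\sum_{b'}p(b')^{3/2}\ge K^{-1/2}$ give
\[
\frac d{dx}\ln\sqrt{p(b)}=\frac{\sqrt{p(b)}}{\sqrt s}\cdot\frac{w(a)}W
\le\rho_s(a)^{3/2}\sqrt{\frac Ks}\le\rho_s(a).
\]
Hence $\sqrt{p(b)}\le e\sqrt{\rho_s(b)}$ for all $b$ on the whole segment.

Let $\sigma_s=\sum_{b\notin B}\sqrt{\rho_s(b)}$. Since
$\sqrt{p(a)}\,p(b)\le\sum_{b'}p(b')^{3/2}$, on the segment we have
\[
\frac{w(a)(W-W_B)}W\le\frac{2p(a)}{\sqrt s}\sum_{b\notin B}\sqrt{p(b)}
\le\frac{2e\rho_s(a)\sigma_s}{\sqrt s}.
\]
By \eqref{eq:d2D} we may take $m_s(a)=2\rho_s(a)^{3/2}/\sqrt s$ for $a\notin B$
and $m_s(a)=2e\,q(a)\rho_s(a)\sigma_s/\sqrt s$ for $a\in B$. The last sum in
\eqref{eq:taylor} is then $(1+e)\sigma_s/\sqrt s$.

Now hold $L=\tilde L_s$ fixed and increase $\gamma$. We have
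$\sqrt{p(b)}=\gamma/(L(b)-\nu)$, so $\nu$ decreases, and so does
$\sqrt{p(b)}/\gamma$. Since $p^B\ge p$ on $B$,
\[
\partial_\gamma D\le2\sum_{b\notin B}\sqrt{p(b)}\le\frac{2e\gamma\sigma_s}{\sqrt s}.
\]
The integral of this bound from $\sqrt s$ to $\sqrt{s+1}$ is $e\sigma_s/\sqrt s$.
Finally, $D(0,\gamma_1)=2(\sqrt K-\sqrt{|B|})\le2\sigma_1$. Summing over $s$ proves
\eqref{eq:compT}, because $3+2e<9$.

\paragraph{EXP3++.}
On the segment, $\frac d{dx}\ln p(b)\le\eta_s\rho_s(a)$. Thus $\ln p(b)$ grows by at
most $2\eta_s<\ln2$. By \eqref{eq:d2D} we may take $m_s(a)=\eta_s\rho_s(a)$ for
$a\notin B$ and $m_s(a)=2q(a)\eta_s\rho_s(a)\sum_{b\notin B}\rho_s(b)$ for
$a\in B$. The last sum in \eqref{eq:taylor} is then at most
\[
\sum_{a\notin B}\lr{\frac{\eta_s\rho_s(a)}{2\tilde\rho_s(a)}+2\eta_s\rho_s(a)}
\le\sum_{a\notin B}\lr{\frac{\eta_s\rho_s(a)}{2\tilde\rho_s(a)}+\sqrt{\frac Ks}\,g(\rho_s(a))}.
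\]

Let $\Ent$ denote the Shannon entropy. The vector $p^B$ is $p$ conditioned on $B$,
and $p(B)\ln(1/p(B))\le1-p(B)$. Therefore
\[
\partial_\gamma D=\Ent(p)-\Ent(p^B)\le\min\Big\{\ln K,\ \sum_{b\notin B}g(p(b))\Big\}.
\]
The initial value $D(0,\gamma_1)\le\gamma_1\ln K$ and the updates of $\gamma$ in
rounds $s<\ln K$ together contribute at most
$\gamma_{\lceil\ln K\rceil}\ln K\le2K$. Here we used $x(x+1)\le e^x$ with
$x=\ln K$.

Let $s\ge\ln K$. From $\ln p(b)=-(L(b)-\Phi)/\gamma$ we get
$\partial_\gamma\ln p(b)\ge-(\ln K)/\gamma$. So for $L=\tilde L_s$ and
$\gamma\in[\gamma_s,\gamma_{s+1}]$,
\[
p(b)\le(1+1/s)^{(\ln K)/2}\rho_{s+1}(b)\le2\rho_{s+1}(b).
\]
On $(0,1]$ the function $g$ increases and $g(x)/x$ decreases, so
$g(p(b))\le2g(\rho_{s+1}(b))$. Also $\gamma_{s+1}-\gamma_s\le2.5\sqrt{K/(s+1)}$.
The update of $\gamma$ in round $s$ thus adds at most
$5\sqrt{K/(s+1)}\sum_{b\notin B}g(\rho_{s+1}(b))$ to $D$. We sum the loss updates
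for $s\le t$ and the updates of $\gamma$ for $s<t$. Since
$D(\tilde L_t,\gamma_t)\ge0$, this proves \eqref{eq:compE}. \qed

\section{Tail Sums of Monotone Sequences}
\label{app:sum}

The following is a form of Stechkin's classical inequality.

\begin{lemma}
\label{lem:stechkin}
If $y_1\ge\dots\ge y_n\ge0$, then
\[
\sum_{k=1}^n\big(\sqrt k-\sqrt{k-1}\big)\Big(\sum_{i=k}^ny_i^2\Big)^{1/2}
\le\sum_{k=1}^ny_k.
\]
\end{lemma}

\begin{proof}
The left side is a norm of $y$ and the right side is linear. The vector $y$ is a
nonnegative combination of vectors that consist of $j$ ones followed by zeros, so
it suffices to check these. For such a vector the left side is at most
$\sqrt j\sum_{k\le j}(\sqrt k-\sqrt{k-1})=j$.
\end{proof}

\end{document}
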